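\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{The Exact Worst-Case Convergence Rate of\\ Saddle Flow Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The saddle flow of a function that is $\mu$-strongly convex in one variable and $q$-strongly concave in the other is known to converge at the rate $\min\{\mu,q\}$. We determine the best rate $c_\star$ that can be guaranteed in terms of $\mu$, $q$ and the quadratic growth constant $\gamma$ of the dual function. Here $q<\mu$ may be negative, so concavity is not required. The coupling may be nonlinear, the gradient need not be Lipschitz, and the flow may be projected onto closed convex sets. We show that $c_\star$ is the smallest number for which a system of linear inequalities in two positive definite functions has a nonzero solution. It follows that $c_\star>0$ exactly when $q+\min\{\mu,\gamma\}>0$. For large $\mu$, the rate is $(\gamma+q)/2-\Theta(\mu^{-2})$. For large $\gamma$, it approaches the mean curvature $(\mu+q)/2$ without reaching it. The gap is doubly exponentially small in $\sqrt\gamma$, and we find the constant in the inner exponent. The results apply to unmodified primal-dual dynamics for constrained convex programs.
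\end{abstract}

\section{Introduction}

Saddle flow dynamics descend the gradient of a function $S(x,y)$ in $x$ and ascend it in $y$. They are the continuous-time model of primal-dual methods and of gradient play in zero-sum games. Their study began with \cite{ahu}, and their asymptotic behavior for convex-concave $S$ is well understood \cite{cmc,hl}.

Less is known about their speed. Most exponential bounds concern Lagrangians of convex programs, often after augmentation or proximal smoothing \cite{ql,tql,opj}, with tight bounds available for linear equality constraints \cite{oj}. For quadratic games, and locally near an equilibrium, coupling is known to pass damping from one variable to the other \cite{bs,wc,al}. Growth conditions have been used to prove linear convergence in discrete time \cite{zak}. Without concavity, Polyak--{\L}ojasiewicz conditions suffice when the time scales are separated \cite{doan}, but not in general \cite{mourrat}.

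For general functions, You, Liu and Mallada \cite[Theorems 10 and 16]{ylm} obtain the global rate $\min\{\mu,q\}$ when $S$ is $\mu$-strongly convex and $q$-strongly concave, with or without projection. This rate gives no credit to the coupling, and it guarantees nothing when $q\le0$. Three questions remain. How fast must the flow converge when the coupling is taken into account? How much nonconcavity can it tolerate? Do quadratic functions predict the answer?

We measure the coupling by the quadratic growth constant $\gamma\ge q$ of the dual function $\min_xS(x,y)$. For $q<\mu$, let $c_\star=c_\star(\mu,q,\gamma)$ be the best rate that holds uniformly over all functions, feasible sets and dimensions. Our contributions are as follows.
\begin{itemize}
\item \emph{Exact Rate:} We characterize $c_\star$, with no loss, as the threshold of a linear feasibility problem for two functions of one real variable (Theorem~\ref{th:exact}).
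\item \emph{Exact Stability Region:} We show that $c_\star>0$ if and only if $q>-\min\{\mu,\gamma\}$. In this region $c_\star>\min\{\mu,q\}$ whenever $\gamma>q$ (Theorem~\ref{th:region}).
\item \emph{Weak Coupling:} As $\mu\to\infty$, we have $c_\star=(\gamma+q)/2-\Theta(\mu^{-2})$ (Theorem~\ref{th:weak}).
\item \emph{Strong Coupling:} As $\gamma\to\infty$, we have (Theorem~\ref{th:strong})
\[
c_\star=\frac{\mu+q}{2}-\exp\Big(-\exp\Big((\pi+o(1))\frac{\sqrt{\mu\gamma}}{\mu+q}\Big)\Big).
\]
Thus the minimum of the two curvatures is replaced by their mean, up to a positive defect that the spectra of quadratic games do not show.
\end{itemize}

\subsubsection*{Organization}
Section~\ref{sec:form} defines $c_\star$ and Section~\ref{sec:exact} characterizes it. Section~\ref{sec:region} derives the stability region, and Section~\ref{sec:asym} treats weak and strong coupling. Section~\ref{sec:app} gives applications, and Section~\ref{sec:conc} lists what remains open.

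\subsubsection*{Relation to earlier techniques}
Inequality \eqref{eq:pair} below is the interpolation condition for convex-concave functions \cite{kgk}, and the use of interpolation to find worst cases follows \cite{thg}. The principle that a frequency-domain test becomes exact when the dimension is free was established for Zames--Falb multipliers in discrete time by Kharitenko and Scherer \cite{ks}. Rotating counterexamples in a similar spirit appear in \cite{gtd}. We also use Datko's argument \cite{datko}. These works do not cover the present setting, in which the time is continuous, the gradients have no Lipschitz bound, and dual growth ties together arbitrarily many points of a trajectory.

\subsubsection*{Notation}
For a finite measure or density $\chi$ on $\R$, let $\hat\chi(\omega)=\int e^{i\omega\tau}d\chi(\tau)$. A real function $A$ is \emph{positive definite} if $A(\tau)=\int\cos(\omega\tau)\,dm_A(\omega)$ for a finite symmetric measure $m_A\ge0$, called its spectral measure. Such an $A$ is even, satisfies $|A|\le A(0)$, and is $\mathcal C^2$ exactly when $m_A$ has a finite second moment. The letter $C$ denotes constants that may change from line to line.

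\section{Problem Formulation}\label{sec:form}

Let $\X\subseteq\R^n$ and $\Y\subseteq\R^m$ be nonempty closed convex sets, and let $S:\R^n\times\R^m\to\R$ be continuously differentiable. We study
\begin{equation}\label{eq:flow}
\dot x=\Pi_\X[x,-\nabla_xS(x,y)],\qquad \dot y=\Pi_\Y[y,\nabla_yS(x,y)],
\end{equation}
where $\Pi_\X[x,\cdot]$ projects onto the tangent cone of $\X$ at $x$. A \emph{trajectory} is a locally absolutely continuous curve $z=(x,y):[0,\infty)\to\X\times\Y$ that satisfies \eqref{eq:flow} almost everywhere. Throughout, we fix real numbers
\[
\mu>0,\quad q<\mu,\quad\gamma\ge q,\qquad\text{and set}\qquad \nu:=\gamma-q,\quad \bar c:=\frac{\mu+q}{2}.
\]
If the larger curvature is in $y$, the two variables exchange roles.

\begin{assumption}\label{as:curv}
The function $S(x,y)-\frac\mu2\|x\|^2+\frac q2\|y\|^2$ is convex in $x$ and concave in $y$ on $\X\times\Y$.
\end{assumption}

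\begin{assumption}\label{as:growth}
There is an equilibrium $z_\star=(x_\star,y_\star)$ of \eqref{eq:flow} such that
\[
D(y):=\min_{x\in\X}S(x,y)\le S(z_\star)-\frac\gamma2\|y-y_\star\|^2\qquad\text{for all }y\in\Y .
\]
\end{assumption}

\begin{definition}[Worst-Case Rate]
A number $c$ is a \emph{uniform rate} if there is $K=K(\mu,q,\gamma,c)$ such that
\[
\|z(t)-z_\star\|\le Ke^{-ct}\|z(0)-z_\star\|,\qquad t\ge0,
\]
for all $n,m,\X,\Y,S$ satisfying Assumptions~\ref{as:curv} and~\ref{as:growth} and all trajectories. The \emph{worst-case rate} $c_\star(\mu,q,\gamma)$ is the supremum of the uniform rates.
\end{definition}

\begin{remark}
Since $D(y)\le S(x_\star,y)$, every equilibrium satisfies Assumption~\ref{as:growth} with $\gamma=q$. The setting of \cite[Theorems 10 and 16]{ylm} is therefore the case $\gamma=q>0$. A prefactor $K>1$ is unavoidable for any rate above $q$. Indeed, $S=\frac\mu2x^2+\sqrt{\mu\nu}\,xy-\frac q2y^2$ satisfies both assumptions, and $\frac{d}{dt}\|z\|=-q\|z\|$ when $x=0$.
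\end{remark}

\section{Exact Rate of Exponential Convergence}\label{sec:exact}

We first record the inequalities that every trajectory obeys. We then average them in time and show that the averaged inequalities determine $c_\star$.

\subsection{Inequalities Along Trajectories}

Translate so that $z_\star=0$ and $S(0)=0$, and put $R:=S-\frac\mu2\|x\|^2+\frac q2\|y\|^2$. The \emph{data} of a trajectory at time $t$ consist of $x$, $y$ and
\[
p:=-\dot x-\mu x,\qquad g:=\dot y+qy,\qquad e_1:=\ip px-R(z),\qquad e_2:=R(z)-\ip gy .
\]

\begin{lemma}\label{lm:data}
Let Assumptions~\ref{as:curv} and~\ref{as:growth} hold. Outside a null set of times, $e_1,e_2\ge0$ and
\begin{equation}\label{eq:pair}
e_1(s)+e_2(t)\ge\ip{p(s)}{x(t)}-\ip{g(t)}{y(s)},\qquad\text{with equality if }s=t .
\end{equation}
If $y_\lambda,p_\lambda,e_\lambda$ are the averages of $y,p,e_1$ under a bounded, compactly supported probability density $\lambda$, then
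\begin{equation}\label{eq:avg}
\nu\|y_\lambda\|^2\le2e_\lambda+\|p_\lambda\|^2/\mu .
\end{equation}
These statements remain true on $\R$ if all data are set to zero outside an interval $[0,T]$.
\end{lemma}

\begin{proof}
The vectors $-\nabla_xS-\dot x$ and $\nabla_yS-\dot y$ are normal to $\X$ and $\Y$. Since $R$ is convex-concave,
\begin{equation}\label{eq:support}
R(u,y(s))\ge\ip{p(s)}u-e_1(s),\qquad R(x(t),v)\le\ip{g(t)}v+e_2(t)
\end{equation}
for $u\in\X$ and $v\in\Y$. The zero data, which belong to the equilibrium, also satisfy \eqref{eq:support}. Taking $u=x(t)$ and $v=y(s)$ gives \eqref{eq:pair}. Using the zero data at one of the two times gives $e_1,e_2\ge0$. By concavity, $R(u,y_\lambda)\ge\ip{p_\lambda}u-e_\lambda$. Hence $D(y_\lambda)\ge-\frac1{2\mu}\|p_\lambda\|^2-e_\lambda-\frac q2\|y_\lambda\|^2$, and Assumption~\ref{as:growth} yields \eqref{eq:avg}.
\end{proof}

The equality case of \eqref{eq:pair} reads
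\begin{equation}\label{eq:energy}
\tfrac{d}{dt}\tfrac12\|z\|^2=-\mu\|x\|^2-q\|y\|^2-e_1-e_2 .
\end{equation}
Thus $e^{qt}\|z(t)\|$ is nonincreasing and $c_\star\ge q$. This is the bound of \cite{ylm}.

\subsection{Profiles}

For a candidate rate $c\in\R$ and functions $A,B$, we write
\[
\alpha:=\mu-c,\qquad\beta:=c-q,\qquad\delta:=\alpha-\beta=2(\bar c-c),\qquad k:=B-A,\qquad E:=\beta B-\alpha A=\beta k-\delta A .
\]
In the next definition, $A$ and $B$ stand for the autocorrelations of $e^{ct}x(t)$ and $e^{ct}y(t)$.

\begin{definition}[Profile]
A \emph{$c$-profile} consists of positive definite functions $A,B\in\mathcal C^2$, not both zero, and numbers $a_1,a_2\ge0$ with two properties.
\begin{itemize}
\item[(P1)] The function $\Psi(\tau):=a_1e^{c\tau}+a_2e^{-c\tau}-E(\tau)+k'(\tau)$ is nonnegative on $\R$, and $\Psi(0)=0$.
\item[(P2)] The function $Q(\tau):=2a_1\cosh c\tau-\nu B(\tau)+\big(\alpha^2A(\tau)-A''(\tau)\big)/\mu$ satisfies $\iint Q(s-t)\,d\chi(s)\,d\chi(t)\ge0$ for every compactly supported finite measure $\chi\ge0$.
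\end{itemize}
\end{definition}

With $M_\pm:=\int e^{\pm c\tau}d\chi$, the inequality in (P2) is
\begin{equation}\label{eq:spec}
\nu\int|\hat\chi|^2dm_B\le2a_1M_+M_-+\frac1\mu\int|\hat\chi|^2(\alpha^2+\omega^2)\,dm_A .
\end{equation}
By truncation it extends to every $\chi\ge0$ with $M_\pm<\infty$. It holds in particular if $Q$ is the sum of a nonnegative function and a positive definite one. Since $k'$ is odd, (P1) gives $a_1+a_2=E(0)$, and adding $\Psi(\tau)$ to $\Psi(-\tau)$ gives
\begin{equation}\label{eq:even}
E(\tau)\le E(0)\cosh c\tau .
\end{equation}

\begin{theorem}\label{th:exact}
The worst-case rate of the saddle flow \eqref{eq:flow} is
\[
c_\star=\min\{c\in\R:\text{a $c$-profile exists}\},
\]
and $q\le c_\star\le\bar c$. Its value is unchanged if we admit only unconstrained problems with Lipschitz gradient.
\end{theorem}

\begin{proof}
\emph{Step 1: A $c$-profile forces $c_\star\le c$.}
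Regard $L^2(m_A;\mathbb C)$ and $L^2(m_B;\mathbb C)$ as real Hilbert spaces. Let $x(t)$ and $y(t)$ be the function $\omega\mapsto e^{(-c+i\omega)t}$ in the first and second space. These curves are $\mathcal C^1$, and $\|z(t)\|=e^{-ct}\|z(0)\|\ne0$. Define $p,g$ as above and set $e_1=a_1e^{-2ct}$, $e_2=a_2e^{-2ct}$. Then
\[
\ip{p(s)}{x(t)}-\ip{g(t)}{y(s)}=e^{-c(s+t)}(E-k')(t-s),
\]
so (P1) gives \eqref{eq:pair}. Fix $T>0$. For an integer $N\ge1$, let $\varepsilon=1/N$ and $t_j=jT/N$ for $0\le j\le N$. Let $\Delta=\{\lambda\ge0:\sum_j\lambda_j\le1\}$, and let $y_\lambda=\sum_j\lambda_jy(t_j)$, with $p_\lambda,e_\lambda$ defined likewise. Applying \eqref{eq:spec} to masses $\lambda_je^{-ct_j}$ at the points $t_j$, for which $M_+\le1$, gives \eqref{eq:avg} for all $\lambda\in\Delta$.

On finite-dimensional spaces containing the sampled vectors, define
\begin{align*}
R_N(u,v)&:=\max_{\lambda\in\Delta}\Big\{\ip{p_\lambda}u-e_\lambda-\frac\varepsilon2\|p_\lambda\|^2-\frac1{2\varepsilon}\|v-y_\lambda\|^2\Big\},\\
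S_N(u,v)&:=R_N(u,v)+\frac\mu2\|u\|^2-\frac{q+\varepsilon\nu^2}2\|v\|^2 .
\end{align*}
The expression in braces is affine in $u$ and jointly concave in $(\lambda,v)$, so $R_N$ is convex-concave. Moreover, $\frac1{2\varepsilon}\|u\|^2-R_N$ is the Moreau envelope of the convex function $(u,v)\mapsto\min\{e_\lambda:\varepsilon p_\lambda=u,\ y_\lambda=v\}$. Hence $\nabla R_N$ is Lipschitz and equals $(p_\lambda,(y_\lambda-v)/\varepsilon)$ at a maximizing $\lambda$. At the origin $\lambda=0$ is a maximizer, so the origin is an equilibrium with $S_N(0)=0$. The minimax theorem and \eqref{eq:avg} give
\[
\min_u\Big\{R_N(u,v)+\frac\mu2\|u\|^2\Big\}\le\max_{\lambda\in\Delta}\Big\{-\frac\nu2\|y_\lambda\|^2-\frac{\|v-y_\lambda\|^2}{2\varepsilon}\Big\}\le-\frac{\nu\|v\|^2}{2(1+\varepsilon\nu)}\le-\frac{\nu-\varepsilon\nu^2}2\|v\|^2 .
\]
So $S_N$ satisfies Assumptions~\ref{as:curv} and~\ref{as:growth} without constraints.

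At $\hat z_j:=(x+\varepsilon p,\,y-\varepsilon g)(t_j)$, the $j$th vertex of $\Delta$ is a maximizer. Indeed, the derivative toward $\lambda=0$ is $-e_2(t_j)\le0$, and the derivative toward the $i$th vertex is
\[
\ip{p(t_i)}{x(t_j)}-\ip{g(t_j)}{y(t_i)}-e_1(t_i)-e_2(t_j)\le0 .
\]
Thus $\nabla R_N(\hat z_j)=(p,g)(t_j)$, and the vector field $F_N$ of $S_N$ satisfies $F_N(\hat z_j)=\dot z(t_j)+O(\varepsilon)$.

Let $z_N$ be the trajectory of $F_N$ from $\hat z_0$. Since $\ip{F_N(w)-F_N(w')}{w-w'}\le-q\|w-w'\|^2$, we have $\|\dot z_N(t)\|\le e^{-qt}\|F_N(\hat z_0)\|$. So $z_N$ and $\dot z_N$ are bounded on $[0,T]$ uniformly in $N$. For $t\in[t_j,t_{j+1}]$, uniformly as $N\to\infty$,
\[
\ip{z_N-z}{\dot z_N-\dot z}=\ip{z_N-\hat z_j}{F_N(z_N)-F_N(\hat z_j)}+o(1)\le-q\|z_N-z\|^2+o(1).
\]
Gr\"onwall's inequality gives $\|z_N(T)\|/\|z_N(0)\|\to e^{-cT}$. As $T$ is arbitrary, no rate above $c$ is uniform, even over unconstrained problems with Lipschitz gradient.

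The choice $A=B=\cos(\sqrt{\mu\nu}\,\tau)$, $a_1=a_2=0$ is a $\bar c$-profile, because $\Psi=0$ and $Q=\alpha^2A/\mu$. Hence $c_\star\le\bar c$. It remains to construct a $c_\star$-profile when $c_\star<\bar c$.

\emph{Step 2: Nearly extremal trajectories.}
For $c<c_\star$, let $I(c)<\infty$ be the supremum of $\|z(0)\|^{-2}\int_0^\infty e^{2ct}\|z\|^2dt$ over all admissible trajectories with $z(0)\neq0$. The tail $J(t)=\int_t^\infty e^{2cs}\|z\|^2ds$ satisfies $J\le-I(c)\dot J$, so $J(t)\le I(c)e^{-t/I(c)}\|z(0)\|^2$. Since $e^{qt}\|z\|$ is nonincreasing,
\begin{equation}\label{eq:local}
e^{2ct}\|z(t)\|^2\le e^{2|c-q|}\int_{t-1}^te^{2cs}\|z(s)\|^2ds,\qquad t\ge1 .
\end{equation}
Therefore $c+1/(2I(c))$ is a uniform rate, and so $I(c)\to\infty$ as $c\uparrow c_\star$.

Take $c_j\uparrow c_\star$. We can now choose trajectories $z_j$ and long horizons $T_j$, and rescale their data, so that the functions $\zeta_j=(\xi_j,\eta_j):=e^{c_jt}z_j(t)\mathbf 1_{[0,T_j]}$ satisfy
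\[
\|\zeta_j\|_{L^2}=1,\qquad\|\zeta_j(0)\|+\|\zeta_j(T_j)\|\to0 .
\]
Rescaling is harmless because Lemma~\ref{lm:data} is homogeneous in the data. The $\zeta_j$ are uniformly bounded, by \eqref{eq:local} for $t\ge1$ and by \eqref{eq:energy} for $t\le1$.

\emph{Step 3: Passage to the limit.}
Set the data to zero outside $[0,T_j]$, and define
\[
A_j(\tau)=\int\ip{\xi_j(s)}{\xi_j(s+\tau)}ds,\qquad B_j(\tau)=\int\ip{\eta_j(s)}{\eta_j(s+\tau)}ds,\qquad a_{i,j}=\int e^{2c_jt}e_i\,dt .
\]
The functions $A_j,B_j$ are positive definite and Lipschitz, with $A_j(0)+B_j(0)=1$. As distributions,
\begin{equation}\label{eq:dist}
e^{c_jt}p=-\xi_j'-\alpha_j\xi_j,\qquad e^{c_jt}g=\eta_j'-\beta_j\eta_j,
\end{equation}
up to point masses of size $o(1)$ at $0$ and $T_j$. Multiply \eqref{eq:pair} by $e^{c_j(s+t)}$, put $t=s+\tau$ and integrate in $s$. Also integrate \eqref{eq:energy} against $e^{2c_jt}$. This gives, uniformly for almost every $\tau$,
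\begin{equation}\label{eq:approx}
a_{1,j}e^{c_j\tau}+a_{2,j}e^{-c_j\tau}-E_j(\tau)+k_j'(\tau)\ge-o(1),\qquad a_{1,j}+a_{2,j}=E_j(0)+o(1).
\end{equation}
So the $a_{i,j}$ are bounded. As $k_j'$ is odd, the $k_j$ are uniformly Lipschitz on compact sets. Adding \eqref{eq:approx} at $\tau$ and $-\tau$ gives, for $|\tau|\le1$,
\begin{equation}\label{eq:mod}
\delta_j\big(A_j(0)-A_j(\tau)\big)\le\beta_j\big(k_j(0)-k_j(\tau)\big)+E_j(0)(\cosh c_j\tau-1)+o(1).
\end{equation}
Since $\delta_j\to2(\bar c-c_\star)>0$, both $A_j(0)-A_j(\tau)$ and $B_j(0)-B_j(\tau)$ are at most $C|\tau|+o(1)$. The standard bound $m_A(|\omega|>2/h)\le h^{-1}\int_{-h}^h(A(0)-A(\tau))\,d\tau$ shows that the spectral measures are tight. Along a subsequence they converge weakly, and $a_{i,j}\to a_i$. The limits satisfy $A(0)+B(0)=1$, $a_1+a_2=E(0)$, and $\Psi\ge0$ almost everywhere, with $c=c_\star$ and $k$ locally Lipschitz. They also satisfy \eqref{eq:mod} without its error term.

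Near $\tau=0$ we have $E(\tau)-E(0)=O(|\tau|)$. So $\Psi(\pm\tau)\ge0$ gives $k'(\tau)=O(|\tau|)$, and $k(0)-k(\tau)=O(\tau^2)$. By \eqref{eq:mod}, $A(0)-A(\tau)$ and $B(0)-B(\tau)$ are then $O(\tau^2)$. Fatou's lemma shows that the second moments are finite. Thus $A,B\in\mathcal C^2$ and (P1) holds.

Finally, let $\chi\ge0$ be a nonzero smooth density with compact support. Apply \eqref{eq:avg} with $\lambda(s)=\chi(s-t)e^{c_j(s-t)}/M_+$, where $M_\pm$ are taken at $c_j$. Multiply by $M_+^2e^{2c_jt}$ and integrate over $t\in\R$. By \eqref{eq:dist} and Plancherel's theorem, the result is \eqref{eq:spec} for $A_j,B_j,a_{1,j}$, up to $o(1)$. The integrands are bounded and continuous, so the inequality passes to the limit. Since $Q$ is continuous, mollification gives (P2) for general $\chi$.
\end{proof}

\section{Stability Region Without Concavity}\label{sec:region}

By Theorem~\ref{th:exact}, every profile gives an upper bound on $c_\star$, and every inequality valid for all profiles gives a lower bound. The behavior of a profile at $\tau=0$ already determines when $c_\star$ is positive. Define
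\[
\Phi(c):=(2c-q)\Big(1+\frac{c(c-q)}{\mu(\mu+q-2c)}\Big).
\]
If $|q|<\mu$, then $\Phi$ increases strictly from $|q|$ to $\infty$ on $[\max\{q,0\},\bar c)$. For $\gamma>|q|$, let $\hat c$ be the root of $\Phi(\hat c)=\gamma$ in this interval.

\begin{theorem}\label{th:region}
We have $c_\star>0$ if and only if $q+\min\{\mu,\gamma\}>0$. If $\gamma=q$, then $c_\star=q$. If $|q|<\min\{\mu,\gamma\}$, then
\[
\max\{q,0\}<\hat c\le c_\star\le\frac{q+\min\{\mu,\gamma\}}2 .
\]
\end{theorem}

\begin{proof}
If $q\le-\mu$, then $c_\star\le\bar c\le0$. If $q\le-\gamma$, then $q\le0$, and $A=0$, $B=1$, $a_1=-q$, $a_2=0$ is a $0$-profile, with $\Psi=0$ and $Q=-q-\gamma\ge0$. If $\gamma=q$, then $A=0$, $B=1$, $a_1=a_2=0$ is a $q$-profile. In all other cases $|q|<\min\{\mu,\gamma\}$, which we now assume.

For the upper bound, let $c=(\gamma+q)/2>0$, so that $\nu=2\beta>0$. Set
\begin{equation}\label{eq:B0}
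B_0(\tau):=\frac{ce^{-\beta|\tau|}-\beta e^{-c|\tau|}}{c-\beta},
\end{equation}
read as $(1+c|\tau|)e^{-c|\tau|}$ if $c=\beta$. Its spectral density is a positive multiple of $(c^2+\omega^2)^{-1}(\beta^2+\omega^2)^{-1}$. Also $B_0(0)=1$, and $B_0'+\beta B_0=\beta e^{-c\tau}$ for $\tau\ge0$. Take $A=0$, $B=B_0$, $a_1=\beta$ and $a_2=0$. Then $Q=2\beta(\cosh c\tau-B_0)\ge0$, while $\Psi=0$ for $\tau\le0$ and $\Psi=Q$ for $\tau\ge0$. This is a $c$-profile, so $c_\star\le(\gamma+q)/2$.

For the lower bound we may assume $c:=c_\star<\bar c$. Take a $c$-profile. Since $\beta B(0)\ge\alpha A(0)$ and $\alpha>0$, we have $B(0)>0$. Put
\[
u:=c^2A(0)-A''(0),\qquad v:=c^2B(0)-B''(0),\qquad\sigma:=a_1-a_2+ck(0).
\]
The function $\Psi$ has a minimum at $0$, and $\Psi'(0)=0$ reads $v-u=c\sigma$. By \eqref{eq:even}, $E''(0)\le c^2E(0)$, that is, $\alpha u\le\beta v$. Hence $\delta u\le c\beta\sigma$. Using $a_1+a_2=E(0)$, we also find
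\[
\sigma=(2c-q)B(0)-\mu A(0)-2a_2,\qquad Q(0)=\sigma+u/\mu-\gamma B(0).
\]
A point mass in (P2) gives $Q(0)\ge0$. Since $\mu\delta+c\beta=(\mu-c)(\mu+q-c)>0$, it follows that
\[
\gamma B(0)\le\Big(1+\frac{c\beta}{\mu\delta}\Big)\sigma\le\Phi(c)B(0).
\]
If $q\le c\le0$, the factor in parentheses lies in $(0,1]$, so $\Phi(c)\le|q|<\gamma$, a contradiction. Thus $c\ge\max\{q,0\}$ and $\Phi(c)\ge\gamma$, which means $c\ge\hat c$.
\end{proof}

\begin{remark}
For $q\ge0$ the two bounds differ by a factor of at most $3/2$. To see this, let $\gamma_0=\min\{\mu,\gamma\}$ and $c=(q+\gamma_0)/3$. Either $c\le q$, or $\delta\ge c$ gives $\Phi(c)\le\frac23\gamma_0\cdot\frac43<\gamma$. In both cases $\hat c>c$.
\end{remark}

\section{Sharp Asymptotics}\label{sec:asym}

Theorem~\ref{th:region} provides two upper bounds, $(\gamma+q)/2$ and $(\mu+q)/2$. This section shows that each is the limit of $c_\star$ in one regime, and determines how fast the limit is approached.

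\subsection{Weak Coupling}

\begin{theorem}\label{th:weak}
Fix $q$ and $\gamma>|q|$. Then $\frac{\gamma+q}2-c_\star=\Theta(\mu^{-2})$ as $\mu\to\infty$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:region}, $c_\star$ is bounded and $\gamma\le\Phi(c_\star)=2c_\star-q+O(\mu^{-2})$. For the converse, we construct a profile at $c=\frac12(\gamma+q-\varepsilon\mu^{-2})$ for a small fixed $\varepsilon\in(0,1]$. Below, $\mu$ is large, so that $0<\delta<\alpha<\mu$, and the implied constants depend only on $q$ and $\gamma$.

Let $A(\tau)=\varepsilon\mu^{-3}e^{-2\mu^2\tau^2}$. On $[0,\infty)$, let $r$ solve
\[
r'+\beta r=f:=\delta\big(A-A(0)e^{-c\tau}\big),\qquad r(0)=0 .
\]
The derivatives of $f$ of order at most three have $L^1$ norm $O(\varepsilon)$. So the same holds for the derivatives of $r$ of order at most four, and those of order at most three are uniformly $O(\varepsilon)$. As $r'(0)=0$, the even extension of $r$ is $\mathcal C^2$. Four integrations by parts show that its Fourier transform is $O(\varepsilon)/(1+\omega^4)$. Hence $k:=B_0+r$, with $B_0$ from \eqref{eq:B0}, is positive definite for small $\varepsilon$. Set
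\[
B=k+A,\qquad a_1=\beta-\delta A(0)>0,\qquad a_2=0 .
\]
For $\tau\ge0$ we have $k'+\beta k=a_1e^{-c\tau}+\delta A$. Thus $\Psi(-\tau)=0$ and $\Psi(\tau)=2(a_1\cosh c\tau-E(\tau))$.

Let $\tilde Q$ be $Q$ with $\nu$ replaced by the number $\tilde\nu$ that makes $\tilde Q(0)=0$. Then
\[
\tilde\nu-2\beta=\frac{A(0)}{1+A(0)}\Big(3\mu+\frac{c^2}\mu\Big)\in[\varepsilon\mu^{-2},4\varepsilon\mu^{-2}],
\]
so $\tilde\nu\ge\nu$. Note that $\mu A''$ and $A''''/\mu$ are $O(\varepsilon)$. Therefore each of $2(a_1\cosh c\tau-E)$ and $\tilde Q$ differs from $2\beta(\cosh c\tau-B_0)$ by an even function that vanishes at $0$ and has second derivative $O(\varepsilon)\cosh c\tau$. Such a function is $O(\varepsilon)(\cosh c\tau-1)$. Since $B_0\le1$, we obtain $\Psi\ge0$ and $\tilde Q\ge0$ for small $\varepsilon$. Finally, $Q=\tilde Q+(\tilde\nu-\nu)B$ satisfies (P2).
\end{proof}

\subsection{Strong Coupling}

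When $\gamma$ is large, (P2) pushes the spectrum of a profile to frequencies above roughly $\sqrt{\mu\gamma}$, while (P1) asks $k$ to vary slowly near the origin. The next lemma bounds the cost of meeting both demands. We use the two-constants theorem \cite{ransford}: if $f$ is holomorphic on a domain, $|f|\le1$, and $|f|\le\epsilon$ on a part of the boundary that has harmonic measure $\vartheta$ at a point, then $|f|\le\epsilon^\vartheta$ at that point.

\begin{lemma}\label{lm:approx}
Let $c',\Omega>0$ and $\varepsilon\in(0,1)$, and define $\Lambda$ by $\log\Lambda=\frac\pi2\log(2/\varepsilon)\,e^{\pi\Omega/(2c')}$. There is a finite sum $h(\tau)=\sum_jh_j\cos\omega_j\tau$ with $\omega_j\ge\Omega$ and $\sum_j|h_j|\le\Lambda$ such that $|1-h(\tau)|\le\varepsilon\cosh c'\tau$ on $\R$.
\end{lemma}

\begin{proof}
Suppose not. The Hahn--Banach theorem in $\mathcal C_0(\R)$ gives a real signed measure $\varrho$ with $\int\cosh(c'\tau)\,d|\varrho|\le1$ and $\int(1-h)\,d\varrho\ge\varepsilon$ for all such sums $h$. The function $f(\omega)=\int\cos(\omega\tau)\,d\varrho$ is holomorphic and bounded by $1$ on the strip $|\mathrm{Im}\,\omega|<c'$. The choices $h=0$ and $h=\pm\Lambda\cos\omega\tau$ give $f(0)\ge\varepsilon$ and $|f|\le1/\Lambda$ on $[\Omega,\infty)$. In the strip slit along $[\Omega,\infty)$, the harmonic measure of the slit is $\frac2\pi\mathrm{Re}\arcsin e^{\pi(\omega-\Omega)/(2c')}$. At $\omega=0$ this is at least $\frac2\pi e^{-\pi\Omega/(2c')}$. Hence $f(0)\le\varepsilon/2$, a contradiction.
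\end{proof}

\begin{theorem}\label{th:strong}
Fix $\mu$ and $q$ with $|q|<\mu$. Then $c_\star<\bar c$ for every $\gamma$, and
\[
\lim_{\gamma\to\infty}\frac1{\sqrt{\mu\gamma}}\,\log\log\frac1{\bar c-c_\star}=\frac\pi{\mu+q}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: Lower bound on the gap.}
Fix $c'\in(0,\bar c)$ and a small $\varepsilon>0$. Let $\gamma$ be large, and take $h$ and $\Lambda$ from Lemma~\ref{lm:approx} with $\Omega^2=\mu(\nu+1)$. Convolve $h$ with a fixed smooth even probability density supported in $[-1,1]$. The result $k=\sum_jk_j\cos\omega_j\tau$ satisfies
\[
\sum_j(1+\omega_j^2)|k_j|\le C\Lambda,\qquad|(k-1)^{(i)}(\tau)|\le C\varepsilon\cosh c'\tau\quad(0\le i\le3).
\]
In this step constants depend only on $\mu,q,c'$. Set
\[
A=\nu\sum_j|k_j|\cos\omega_j\tau,\qquad B=A+k,\qquad\delta=\frac{\varepsilon}{\nu\Lambda},\qquad c=\bar c-\frac\delta2 .
\]
For large $\gamma$, both $A$ and $B$ are positive definite, $c>c'$, and $\beta\ge(\mu-q)/4$. As $\delta A$ and $\delta A''$ are $O(\varepsilon)$, we have $E(0)=\beta+O(\varepsilon)$ and $E''=O(\varepsilon)\cosh c\tau$. Define $a_1,a_2$ by $a_1+a_2=E(0)$ and $c(a_1-a_2)=-k''(0)$. Then $a_i=\beta/2+O(\varepsilon)$, $\Psi(0)=\Psi'(0)=0$, and
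\[
\Psi''=c^2(a_1e^{c\tau}+a_2e^{-c\tau})-E''+k'''\ge(c^2\beta-C\varepsilon)\cosh c\tau .
\]
So (P1) holds for a small $\varepsilon$ independent of $\gamma$. The function $Q-2a_1\cosh c\tau$ is a cosine sum whose coefficients are at least $\nu|k_j|(\omega_j^2/\mu-\nu-1)\ge0$, so (P2) holds too.

Theorem~\ref{th:exact} now gives $\bar c-c_\star\ge\varepsilon/(2\nu\Lambda)$. Since $c_\star$ is nondecreasing in $\gamma$, the gap is positive for every $\gamma$. The upper limit in the statement is at most $\pi/(2c')$, and we let $c'\uparrow\bar c$.

\emph{Step 2: A test density.}
Fix $b\in(0,\pi/\bar c)$. For $\rho>0$, let $\phi$ be the real even function with $\hat\phi(\omega)=\exp(-\rho\cosh b\omega)$, and let $\chi=\phi^2/\int\phi^2$. Write $W(r)=\int_\R e^{-2r\cosh s}ds$. Computing $\hat\phi*\hat\phi$ gives
\begin{equation}\label{eq:decay}
0<\hat\chi(\omega)=\frac{W(\rho\cosh(b\omega/2))}{W(\rho)}\le\exp\big(2\rho-\rho e^{b|\omega|/2}\big).
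\end{equation}
Since $b\bar c<\pi$, the function $\hat\phi$ decays rapidly in the strip $|\mathrm{Im}\,\omega|\le\bar c/2$. A contour shift and Plancherel's theorem give
\[
M:=\int e^{\pm\bar c\tau}\chi(\tau)\,d\tau=\frac{W(\rho\cos(b\bar c/2))}{W(\rho)} .
\]
As $W(r)\sim2\log(1/r)$ for $r\to0$, we have $M\to1$ as $\rho\to0$. The probability measure $U=\chi*\chi$ satisfies $\int\cosh(\bar c\tau)\,dU=M^2$. We take $\rho$ small enough that $M^2\le2$ and $U([-1,1])\ge1/2$.

\emph{Step 3: Upper bound on the gap.}
Take a profile at $c=c_\star$. By Theorem~\ref{th:region}, $c\to\bar c$ as $\gamma\to\infty$. So $c,\beta>0$ for large $\gamma$, and $\delta>0$ by Step~1. In this step $C$ depends only on $\mu$ and $q$. Put
\[
k_0=k(0),\qquad L_A=\int\hat\chi^2dm_A,\qquad L_B=\int\hat\chi^2dm_B,\qquad w(\tau)=k_0\cosh c\tau-k(\tau).
\]
The identity $\beta k_0=E(0)+\delta A(0)$ shows that $k_0>0$, since otherwise $A=B=0$. Together with \eqref{eq:even}, it gives $w\ge0$. Together with (P1), it gives $k'\ge\beta k-\beta k_0e^{c\tau}$ for $\tau\ge0$, that is,
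\[
w'\le\beta w+(c+\beta)k_0\sinh c\tau .
\]
By Gr\"onwall's inequality, $w(\tau)\le Ck_0\tau^2$ on $[0,2]$, and $w(\tau)\le C\big(w(\tau-1+s)+k_0e^{c\tau}\big)$ for $\tau\ge2$ and $|s|\le1$. We average the latter bound over $s\in[-1,1]$ under $U$, using $w\ge0$ and
\[
\int_\R w(\tau-1+s)\,dU(s)\le2k_0e^{c\tau}+L_A+L_B .
\]
As $w$ is even, this yields $w(\tau)\le C(k_0+L_A+L_B)(\cosh\bar c\tau-1)$ on $\R$. Consequently
\[
L_B-L_A=\int k\,dU\ge k_0-C(M^2-1)(k_0+L_A+L_B).
\]
Given $\theta\in(0,1)$, we can therefore fix $\rho$, independently of $\gamma$, so that $L_B\ge\theta(k_0+L_A)$.

Insert this in \eqref{eq:spec}, where $2a_1M_+M_-\le4E(0)=4\beta k_0-4\delta A(0)$. We obtain
\[
(\theta\nu-4\beta)k_0+4\delta A(0)\le\frac1\mu\int\hat\chi^2\,(\alpha^2+\omega^2-\theta\mu\nu)\,dm_A .
\]
For large $\gamma$ the first term is positive, so $A(0)>0$. With $\Omega_1^2=\theta\mu\nu-\mu^2$, the bound \eqref{eq:decay} gives
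\[
4\mu\delta\le\sup_{\omega\ge\Omega_1}\omega^2\exp\big(4\rho-2\rho e^{b\omega/2}\big).
\]
Since $\delta=2(\bar c-c_\star)$, the lower limit in the statement is at least $b\sqrt\theta/2$. Letting $\theta\uparrow1$ and $b\uparrow\pi/\bar c$ completes the proof.
\end{proof}

\begin{remark}
The gap cannot be detected by linearization. Let $q\ge0$ and $\gamma\ge\mu$, and let $S=\frac12x^THx+y^TGx-\frac12y^TPy$ satisfy both assumptions without constraints. An eigenvector $(x,y)$ of the flow with eigenvalue $-s$ obeys $s\|x\|^2+\bar s\|y\|^2=x^*Hx+y^*Py$. If $s$ is not real, then $\|x\|=\|y\|$ and $\mathrm{Re}\,s\ge\bar c$; compare \cite{bs}. If $s$ is real, then $s\ge0$. Were $s<\mu$, it would be an eigenvalue of $P+G(H-sI)^{-1}G^T\succeq\gamma I$, which is impossible. Every such quadratic flow thus has decay exponent at least $\bar c$, although $c_\star<\bar c$.
\end{remark}

\section{Applications to Constrained Convex Optimization}\label{sec:app}

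Assumption~\ref{as:growth} follows from a rank condition like the one used in \cite[Proposition 11]{ylm} for proximal saddle flows. Here neither a proximal step nor an upper bound on the coupling is needed, and $q$ may be negative.

\begin{corollary}\label{cor:rank}
Let $\X=\R^n$, let $\kappa>0$, and let $S\in\mathcal C^2$ satisfy
\[
\mu I\preceq\nabla^2_{xx}S\preceq lI,\qquad\nabla^2_{yy}S\preceq-qI,\qquad\nabla^2_{yx}S\,\nabla^2_{xy}S\succeq\kappa I_m
\]
everywhere. If $-\min\{\mu,\kappa/(2l)\}<q<\mu$, then \eqref{eq:flow} is globally exponentially stable with every positive rate below $c_\star(\mu,q,q+\kappa/l)$, and this number exceeds $\max\{q,0\}$.
\end{corollary}

\begin{proof}
Let $\gamma=q+\kappa/l>|q|$. By implicit differentiation, $\nabla^2D=\nabla^2_{yy}S-\nabla^2_{yx}S(\nabla^2_{xx}S)^{-1}\nabla^2_{xy}S\preceq-\gamma I$. Let $y_\star$ maximize $D$ on $\Y$, and let $x_\star$ minimize $S(\cdot,y_\star)$. Since $\nabla D(y_\star)=\nabla_yS(z_\star)$, the point $z_\star$ is an equilibrium. Strong concavity of $D$ gives Assumption~\ref{as:growth}, and Theorem~\ref{th:region} applies.
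\end{proof}

Consider now the problem of minimizing $f(x)$ subject to $Gx\le d$, where $f\in\mathcal C^2$, $\mu I\preceq\nabla^2f\preceq lI$ and $GG^T\succeq\kappa I$. The Lagrangian with weight $\eta>0$ is $f(x)+\eta y^T(Gx-d)$. Its primal-dual dynamics are
\[
\dot x=-\nabla f(x)-\eta G^Ty,\qquad\dot y=\Pi_{\R^m_{\ge0}}[y,\eta(Gx-d)] .
\]
Corollary~\ref{cor:rank} applies with $q=0$ and $\gamma=\eta^2\kappa/l$. By Theorem~\ref{th:strong}, these dynamics converge globally at the rate
\[
\frac\mu2-\exp\Big(-\exp\Big((\pi+o(1))\,\eta\sqrt{\frac\kappa{\mu l}}\Big)\Big),\qquad\eta\to\infty .
\]
No weight can guarantee more than $\mu/2$. For $f=\frac\mu2x^2$ and the constraint $x\le-1$, the flow is affine near its equilibrium and its $2\times2$ matrix has trace $-\mu$. For small $\eta$, analyses that exploit smoothness and linear coupling, such as \cite{oj} for equality constraints, may give better constants than $c_\star$, which is a worst case over a larger class.

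\section{Conclusion}\label{sec:conc}

We characterized the worst-case exponential rate of saddle flows in terms of the two curvatures and the growth of the dual function. The characterization gives the exact amount of nonconcavity that is compatible with a positive uniform rate. It also gives the limiting rates under weak and strong coupling, together with the size of the correction to each. Some questions remain. We have no elementary formula for $c_\star$ at intermediate parameters, our prefactor $K$ is not explicit, and we do not know whether the supremum $c_\star$ is always itself a uniform rate. Our slow examples also have growing dimension, so the worst case in a fixed dimension may be faster.

\begin{thebibliography}{99}
\bibitem{ahu} K. J. Arrow, L. Hurwicz, and H. Uzawa, \emph{Studies in Linear and Non-Linear Programming}. Stanford Univ. Press, 1958.
\bibitem{cmc} A. Cherukuri, E. Mallada, and J. Cort\'es, ``Asymptotic convergence of constrained primal-dual dynamics,'' \emph{Systems Control Lett.}, vol. 87, 2016.
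\bibitem{hl} T. Holding and I. Lestas, ``Stability and instability in saddle point dynamics,'' Parts I and II, arXiv:1707.07349 and arXiv:1707.07351.
\bibitem{ql} G. Qu and N. Li, ``On the exponential stability of primal-dual gradient dynamics,'' \emph{IEEE Control Syst. Lett.}, vol. 3, 2019.
\bibitem{tql} Y. Tang, G. Qu, and N. Li, ``Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization,'' arXiv:1903.09580.
\bibitem{opj} I. K. Ozaslan, P. Patrinos, and M. R. Jovanovi\'c, ``Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems,'' arXiv:2408.15969.
\bibitem{oj} I. K. Ozaslan and M. R. Jovanovi\'c, ``Tight lower bounds on the convergence rate of primal-dual dynamics for equality constrained convex problems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2023.
\bibitem{bs} M. Benzi and V. Simoncini, ``On the eigenvalues of a class of saddle point matrices,'' \emph{Numer. Math.}, vol. 103, 2006.
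\bibitem{wc} G. Wang and L. Chizat, ``Local convergence of gradient methods for min-max games: Partial curvature generically suffices,'' arXiv:2305.17275.
\bibitem{al} J. An and J. Lu, ``Convergence of two-timescale gradient descent ascent dynamics: Finite-dimensional and mean-field perspectives,'' arXiv:2501.17122.
\bibitem{zak} M. Zamani, H. Abbaszadehpeivasti, and E. de Klerk, ``Convergence rate analysis of the gradient descent-ascent method for convex-concave saddle-point problems,'' arXiv:2209.01272.
\bibitem{doan} T. T. Doan, ``Convergence rates of two-time-scale gradient descent-ascent dynamics for solving nonconvex min-max problems,'' arXiv:2112.09579.
\bibitem{mourrat} J.-C. Mourrat, ``PL conditions do not guarantee convergence of gradient descent-ascent dynamics,'' arXiv:2602.16517.
\bibitem{ylm} P. You, Y. Liu, and E. Mallada, ``A unified analysis of saddle flow dynamics: Stability and algorithm design,'' arXiv:2409.05290, 2024. We use the numbering of the 2024 version. In the revision titled ``A function-centric analysis of saddle flow dynamics: Stability and algorithm design,'' the same rate appears as Theorem 14.
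\bibitem{kgk} V. Krivchenko, A. Gasnikov, and D. Kovalev, ``Convex-concave interpolation and application of PEP to bilinear-coupled saddle-point problem,'' arXiv:2608.11412.
\bibitem{thg} A. B. Taylor, J. M. Hendrickx, and F. Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Math. Program.}, vol. 161, 2017.
\bibitem{ks} A. Kharitenko and C. W. Scherer, ``On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities,'' arXiv:2210.14992.
\bibitem{gtd} B. Goujaud, A. Taylor, and A. Dieuleveut, ``Provable non-accelerations of the heavy-ball method,'' arXiv:2307.11291.
\bibitem{datko} R. Datko, ``Extending a theorem of A. M. Liapunov to Hilbert space,'' \emph{J. Math. Anal. Appl.}, vol. 32, 1970.
\bibitem{ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge Univ. Press, 1995, Section 4.3.
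\end{thebibliography}
\end{document}
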